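# Reducing Robust Multi-Agent Reinforcement Learning to the Single-Agent Case: Tight Bounds for $\ell_p$ State Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

When each agent in a team sees its own adversarially perturbed copy of the state, the agents can be wrong about the state, and they can also disagree about it. We determine the worst-case cost of the second effect up to absolute constants. Consider an $N$-agent game with discount $\gamma$, a common reward in $[0,1]$, finite action sets, states in $\mathbb R^d$, and $\ell_p$ observation perturbations of radius $\epsilon$. No smoothness or mixing is assumed. Suppose the agents share a random key that the adversaries learn only after each step. Then any policy for one controller facing a specified *random* noise of radius $R$ can be converted into a decentralized policy that loses $O(H\kappa\epsilon/R)$ normalized return under every attack. Here $H=1/(1-\gamma)$ and
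$$\kappa=d^{1/\bar p}\min\{d,\log_2(N+1)\}^{1-1/\bar p},\qquad \bar p=\min\{p,2\}.$$
For every $N\ge2$, $d$ and $p\in[1,\infty]$, there is a game in which one controller is perfect even under worst-case perturbations of radius $R$, yet every team that cannot communicate within a step loses $\Omega(\min\{1,H\kappa\epsilon/R\})$. Without a key, and for a given initial distribution, the tight factor is $d$ in place of $\kappa$. We also treat unequal radii, and give an exact formula for finite metric spaces.

## 1 Introduction

A reinforcement learning (RL) policy acts on measurements, which may be inaccurate or manipulated. For a single agent, there are by now training methods (Zhang et al., 2020; 2021), certificates (Kumar et al., 2022), and a solver for approximately optimal history-dependent policies (Kaplowitz et al., 2026).

Multi-agent RL (MARL) has an additional difficulty. Suppose two robots must choose the same landmark near a target. One controller steering both can tolerate a large error in the target's position, since any nearby landmark will do. Now let each robot use its own sensor. When the target is close to a decision boundary, an arbitrarily small attack sends them to different landmarks.

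He et al. (2023) modeled this situation as a Markov game with state perturbation adversaries (MG-SPA), in which each agent has its own adversary. They argued that the problem is harder than its single-agent version, and that models with fixed observation noise, such as partially observable Markov decision processes (POMDPs), do not capture it. This leaves a quantitative question: **how much more accurate must the sensors of a team be for it to do whatever a single controller can do?**

**Contributions:** We answer this question up to absolute constants for discounted common-reward games under every $\ell_p$ norm. Put $m=\min\{d,\log_2(N+1)\}$, and let $\delta$ be below an absolute constant. The table gives the order of the ratio $R/\epsilon$ that is necessary and sufficient for a team attacked at radius $\epsilon$ to come within $\delta$, in every game, of one controller attacked at radius $R$.

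| Team of $N\ge 2$ agents | $1\le p\le2$ | $2\le p\le\infty$ |
|---|---|---|
| Shared secret key | $(H/\delta)\,d^{1/p}m^{1-1/p}$ | $(H/\delta)\sqrt{dm}$ |
| Independent policies, given initial distribution | $(H/\delta)\,d$ | $(H/\delta)\,d$ |

The upper bounds need only a single-controller policy that works under random noise. The lower bounds hold even when that controller withstands worst-case noise. Thus, at the optimal price in radius, the team's maximin problem reduces to an ordinary POMDP. The technical core is a pair of matching bounds for making $N$ parties round perturbed copies of a point to one common value.

**Organization:** Sections 2 and 3 cover related work and tools. Section 4 states the results, and Section 5 gives an implementation for Markov policies. Sections 6 and 7 discuss limitations and conclude. Full proofs are in the appendices.

## 2 Related work

**Robust Reinforcement Learning:** Zhang et al. (2020) formulated state-adversarial MDPs. Kaplowitz et al. (2026) solve their history-dependent version through one-sided partially observable games. Kumar et al. (2022) add Gaussian noise to one agent's observations and certify its return. Our reduction uses the same smoothing idea, but must also make several agents obtain the same noisy observation from different inputs.

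**Robust Multi-Agent Reinforcement Learning:** He et al. (2023) proposed a robust equilibrium for MG-SPA. Han et al. (2024) showed that equilibria valid at every state need not exist, and proposed the maximin objective used here. Mu et al. (2023) certify smoothed cooperative policies, and Bukharin et al. (2023) obtain robustness from Lipschitz policies in smooth environments. These works do not determine the gap between a team and a single controller.

**Consistent Rounding:** Random partitions of $\ell_p^d$ go back to Charikar et al. (1998). Kindler et al. (2008) improved rounding in the cube by using a density that vanishes at its boundary, an idea we reuse. The optimal factor is of order $d^{1/\bar p}$ for keeping two points together, and of order $d$ for keeping a whole ball together (Naor, 2024). These are the two endpoints of our one-step problem. Factors of $\sqrt{\log N}$ for $N$-point sets also occur in hypergraph partitioning (Louis and Makarychev, 2014), and rounding underlies replicable learning (Impagliazzo et al., 2022; Hopkins et al., 2024). To our knowledge, the matching bounds for all $N$, all $p$ and unequal radii are new, as are their consequences for MG-SPA.

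## 3 Preliminary

**Markov game.** A common-reward game has a state space $S$, finite action sets $A^1,\dots,A^N$ with product $A$, a transition kernel $P$, a reward $r:S\times A\to[0,1]$, an initial law $\mu$, and a discount $\gamma\in[0,1)$. Its normalized return is $(1-\gamma)\mathbb E\sum_{t\ge1}\gamma^{t-1}r(s_t,a_t)$. We write $H=1/(1-\gamma)$. All sets and maps are Borel, and $|D|$ denotes Lebesgue measure when $D\subset\mathbb R^d$.

**Correlated sampling** (Kleinberg and Tardos, 2002; Holenstein, 2009). Let $\mathcal Y$ be $\mathbb R^d$ or a finite set. Take a unit-rate Poisson process $(Y_n,U_n,T_n)$ on $\mathcal Y\times(0,\infty)^2$. The *correlated sample* of a density $g$ is the $Y_n$ with least $T_n$ among the points satisfying $U_n\le g(Y_n)$. It has density $g$.

Suppose a family of densities has lower and upper envelopes $g_-$ and $g_+$, with $g_+$ integrable. The earliest point under $g_+$ is uniform in that region. If it also lies under $g_-$, then all correlated samples coincide. This event has probability
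$$\textstyle\int g_-\Big/\int g_+.\tag{1}$$

**Log-concavity.** Prékopa's theorem (1973) states that integrating out some variables of a log-concave function leaves a log-concave function. In particular, convolution preserves log-concavity.

## 4 Methodology

We first define the values to be compared. We then state three geometric propositions and the main theorem.

### 4.1 Teams and Single Controllers under State Perturbations

Let $S\subset\mathbb R^d$ be closed, possibly finite. Fix $p\in[1,\infty]$, $N\ge2$, and radii $\epsilon_1\ge\dots\ge\epsilon_N\ge0$ with $\epsilon_1>0$.

At step $t$, agent $i$ sees $\tilde s^i_t\in S$ with $\|\tilde s_t^i-s_t\|_p\le\epsilon_i$. The adversaries choose these observations knowing the policy, the current state and the entire past, and they may collude. They affect only observations, so $P$ and $r$ do not depend directly on the attack. The agents act simultaneously and send no messages.

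**Definition 4.1 (Policies).** Under an *independent* policy, each agent draws its action independently from a distribution determined by its own observations and past actions. Under a *keyed* policy, all agents also receive a fresh common random key at each step. The adversaries learn this key only after choosing that step's perturbations.

**Definition 4.2 (Robust Values).** The values $v_{\rm ind}$ and $v_{\rm key}$ are the suprema of the worst-case return over these two classes. The value $v_{\rm one}(R)$ is the corresponding supremum for one randomized, history-dependent controller that chooses the joint action and sees one observation, perturbed by at most $R$.

Let $\Pi:\mathbb R^d\to S$ be a nearest-point map. For a density $f$, let $\mathcal M_f$ be the POMDP in which one controller observes $\Pi(s_t+Z_t)$, with independent $Z_t\sim f$. Write $v_f^\pi$ for the return of its policy $\pi$. If $f$ is supported in the ball of radius $R/2$, this noise is an admissible attack of radius $R$. Hence
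$$\sup_\pi v_f^\pi\ge v_{\rm one}(R).\tag{2}$$

**Definition 4.3 (Effective Radius).** Put $\bar p=\min\{p,2\}$ and
$$\kappa_m=d^{1/\bar p}m^{1-1/\bar p},\qquad m_i=\min\{d,\log_2(i+1)\},\qquad \Lambda=\max_{1\le i\le N}\epsilon_i\kappa_{m_i}.$$
For equal radii, $\Lambda=\kappa\epsilon$ with $\kappa=\kappa_{m_N}$.

### 4.2 Theoretical Analysis of the Reduction

Throughout, $c,c_0,C$ denote positive absolute constants, and $C$ may change between lines. For a density $f$ and a compact set $K\ni0$, define
$$w_f(K)=\int\max_{b\in K}\langle b,\nabla f(y)\rangle\,dy.$$
The first proposition shows that this first-order quantity controls finite perturbations.

**Proposition 4.4 (Envelopes).** *Let $f$ be an even, Lipschitz, log-concave density with compact support, and put $w=w_f(K)$. Then*
$$\int\min_{b\in K}f(y-b)\,dy\ge1-w,\qquad \int\max_{b\in K}f(y-b)\,dy\le e^w.$$
*Consequently, if $Q(x)$ is the correlated sample of $f(\cdot-x)$, then for each $s$ the map $Q$ is constant on $s+K$ with probability at least $1-2w$.*

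**Proposition 4.5 (Choice of Noise).** *There is such a density $f$, depending only on $d,p,R$ and supported in the $\ell_p$ ball of radius $R/2$, for which*
$$w_f(\{0,b_1,\dots,b_N\})\le \frac{C\Lambda}{R}\quad\text{whenever }\|b_i\|_p\le\epsilon_i,$$
*and $w_f(\{b:\|b\|_p\le\epsilon_1\})\le Cd\epsilon_1/R$.*

The third proposition supplies the attack. Its sets are allowed to differ because different agents may use different decision rules.

**Proposition 4.6 (Unavoidable Disagreement).** *Let $1\le m\le\lceil d/2\rceil$ be an integer and let $\epsilon>0$. There are random vectors $(b_\sigma)_{\sigma\in\{0,1\}^m}$, with $b_0=0$ and $\|b_\sigma\|_p\le\epsilon$, such that any sets $D_\sigma$ in a common $\ell_p$ ball of radius $R'$ satisfy*
$$\mathbb E\Big|\bigcap_\sigma(D_\sigma-b_\sigma)\Big|\le\Big(1-c_0\min\Big\{1,\frac{\kappa_m\epsilon}{R'}\Big\}\Big)\,2^{-m}\sum_\sigma|D_\sigma|.$$

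**Theorem 4.7.** *Fix $d,p,N,\gamma$, the radii, and $R>0$. Let $f$ be the density of Proposition 4.5.*

*(1) (Reduction) For every game and every policy $\pi$ of $\mathcal M_f$, there is a keyed policy whose return under every attack is within $CH\Lambda/R$ of $v_f^\pi$. The conversion does not use $P$, $r$ or $\mu$. If $\pi$ is Markov, each agent uses only its current observation and the current key. In particular,*
$$v_{\rm key}\ge v_{\rm one}(R)-CH\Lambda/R.$$

*(2) (Optimality) There is a game with $v_{\rm one}(R)=1$ and*
$$v_{\rm key}\le1-c\min\{1,H\Lambda/R\}.$$

*(3) (Independent policies) Every game satisfies $v_{\rm ind}\ge\sup_\pi v_f^\pi-CHd\epsilon_1/R$. There is a game with $v_{\rm one}(R)=1$ and*
$$v_{\rm ind}\le1-c\min\{1,Hd\epsilon_1/R\}.$$

*Proof outline.* Each agent rounds its observation with a shared map $Q$ and feeds the result to its own copy of $\pi$. Except with probability $C\Lambda/R$ per step, all agents obtain $Q(s_t)$, which does not depend on the attack. For the lower bounds, the agents must repeatedly choose a common landmark, and the adversaries use Proposition 4.6. The full proof is in Appendix A.4.

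**Corollary 4.8.** *Suppose all radii equal $\epsilon$, and let $0<\delta<1$. Every game satisfies*
$$v_{\rm one}(CH\kappa\epsilon/\delta)-\delta\le v_{\rm key}(\epsilon)\le v_{\rm one}(\epsilon).$$
*Moreover, $v_{\rm one}(2^j)-v_{\rm key}(2^j)\le2\delta$ for all but $O(\delta^{-1}\log(2H\kappa/\delta))$ integers $j$.*

*Proof.* The left inequality is Theorem 4.7(1). The right one holds because the adversaries can show every agent the same observation. Put $\ell=\lceil\log_2(CH\kappa/\delta)\rceil$. An exceptional $j$ satisfies $v_{\rm one}(2^j)-v_{\rm one}(2^{j+\ell})>\delta$. Since $v_{\rm one}$ is nonincreasing with values in $[0,1]$, these differences sum over all $j$ to at most $\ell$. ∎

So in any fixed game, separate adversaries are substantially worse than a common one at only logarithmically many scales.

**Remark 4.9 (Heterogeneous agents).** For $p\ge2$, the $i$th least accurate sensor enters through $\epsilon_i\sqrt{d\min\{d,\log_2(i+1)\}}$. Only the largest of these numbers matters. Also, because the conversion in part (1) ignores the reward, it approximately preserves every agent's return in a general-sum game. We make no claim about incentives to deviate in that case.

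**Remark 4.10 (All initial states).** The keyed policy has its guarantee from all initial states simultaneously. Independent policies cannot achieve this for any finite $R$. In the landmark game, each independent policy has worst-case return at most $1/2$ from some state where the single controller obtains $1$ (Appendix A.4).

### 4.3 Finite Metric Spaces

For finite state spaces the worst-case gap can be found exactly. Let $X$ be a finite metric space, and measure perturbations in its metric. Define
$$1-q=\max\ \min\ \Pr\big[F^1(\tilde s^1)=\dots=F^N(\tilde s^N)\in B(s,R)\big].$$
The maximum is over distributions on tuples of maps $F^i:X\to X$. The minimum is over states $s$ and admissible observations.

**Theorem 4.11.** *Consider games on $X\cup\{\dagger\}$, where $\dagger$ cannot be confused with any other state. Then*
$$\sup_{\rm games}\big(v_{\rm one}(R)-v_{\rm key}\big)=\frac{q}{1-\gamma+\gamma q},\qquad\text{and}\qquad q\le\frac{16\epsilon_1\ln|X|}{R}.$$

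*Proof.* See Appendix A.5.

Thus agreeing on a common estimate and then running a single-controller policy is exactly optimal in the worst case.

## 5 Algorithm

Computing $Q$ directly may take time exponential in $d$. When $\pi$ is Markov, the agents can agree on a joint action instead.

**Algorithm 1 (Keyed smoothing).** Given $\zeta\in(0,1)$, put $M=\lceil|A|^2\zeta^{-2}\ln(2N|A|/\zeta)\rceil$. At each step, agent $i$ does the following.

1. Privately draw $Z_1,\dots,Z_M\sim f$, and one joint action from each $\pi(\cdot\mid\Pi(\tilde s^i_t+Z_j))$.
2. Use the shared key to take the correlated sample of the empirical distribution of these actions.
3. Play the $i$th component of that sample.

**Theorem 5.1.** *For every Markov policy $\pi$ and every attack, the return of Algorithm 1 is within $H(C\Lambda/R+3\zeta)$ of $v_f^\pi$.*

*Proof.* See Appendix B.

The number of policy evaluations is independent of $d$. Each draw from $f$ needs $O(d)$ one-dimensional samples in expectation.

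## 6 Discussion

The lower bounds are worst-case statements. They use a game in which a coordination failure is permanent and the number of actions is at least exponential in $d$. Recoverable failures or small action sets may allow a smaller ratio $R/\epsilon$.

The keyed lower bound survives if the agents learn the entire past and have unlimited secret shared randomness. Communication within a step changes the problem: Dunkelman et al. (2020) show that a short hint permits error-free rounding.

The reduction does not make the resulting POMDP easy to solve, and Algorithm 1 is polynomial in the number of *joint* actions. An implementation polynomial in both $d$ and $N$, with the optimal factor $\kappa$, remains open.

## 7 Conclusion

For discounted common-reward games with $\ell_p$ observation perturbations, robust multi-agent control reduces to single-controller planning under random noise. We determined the necessary increase in radius up to absolute constants, for every number of agents and every profile of sensor radii. For $p\ge2$ and equal radii, a shared secret key lowers its dependence on dimension from $d$ to $\sqrt{d\min\{d,\log N\}}$.

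## Appendix A: Theory

### A.1 Proof of Proposition 4.4

Convolve $f$ with a shrinking smooth, even, log-concave bump, multiply by $e^{-\|y\|_2^2/n}$, and normalize. The resulting densities converge to $f$ uniformly, their gradients converge in $L^1$, and their supports stay bounded. We may therefore assume that $f$ is $C^1$ and strictly log-concave where positive. By approximating $K$ with finite subsets, we may also assume that it consists of distinct points $b_0=0,b_1,\dots,b_n$.

*Lower envelope.* Let $E_{i,t}$ be the set of $y$ for which $i$ is the smallest minimizer of $f(y-tb_i)$. The function $t\mapsto\min_i f(y-tb_i)$ is Lipschitz. Wherever it is differentiable, its derivative is that of a minimizing term. Substituting $z=y-tb_i$ gives
$$1-\int\min_i f(y-b_i)\,dy=\int_0^1\sum_i\int_{E_{i,t}-tb_i}\langle b_i,\nabla f(z)\rangle\,dz\,dt.$$
Points with $f(z)=0$ contribute nothing, since the gradient vanishes there.

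Suppose $t>0$, $f(z)>0$ and $z\in E_{i,t}-tb_i$. Then $f(z)\le f(z+t(b_i-b_j))$ for every $j$. Strict log-concavity gives $\langle b_i-b_j,\nabla f(z)\rangle>0$ for $j\ne i$. So each such $z$ belongs to only one of the shifted sets, and its integrand is $\max_j\langle b_j,\nabla f(z)\rangle$. This maximum is nonnegative everywhere because $b_0=0$. The right side is therefore at most $w$.

*Upper envelope.* Put
$$G(t)=\int\max_{b\in t\,{\rm conv}K}f(y-b)\,dy,\qquad t\ge0.$$
The set $\{(t,b):t\ge0,\ b\in t\,{\rm conv}K\}$ is convex, so the integrand is log-concave in $(y,t)$. By Prékopa's theorem, $G$ is log-concave. We have $G(0)=1$ and, since $f$ is even,
$$G'(0+)=\int\max_{b\in K}\langle-b,\nabla f\rangle=w.$$
Hence $G(1)\le e^w$.

By (1), the agreement probability is at least $(1-w)_+e^{-w}\ge1-2w$. ∎

### A.2 Proof of Proposition 4.5

*Construction.* Let $X$ have independent coordinates with density
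$$\varphi(x)\propto\begin{cases}e^{-|x|^{\bar p}},&p\le4,\\(1-x^2)_+^4,&p>4.\end{cases}$$
In every case $\mathbb E\|X\|_p\le d^{1/p}$. Indeed, $\mathbb E|X_1|^p=1/p$ for $p\le2$, $\mathbb EX_1^4=3/4$ for $2\le p\le4$, and $|X_1|\le1$ for $p>4$.

Accept $X$ with probability $\chi(X)=(1-\|X\|_p/(2d^{1/p}))_+$. The overall acceptance probability is at least $1/2$. Let $f$ be the density of $RX/(4d^{1/p})$ given acceptance. It is even, Lipschitz and log-concave, and it has the required support.

The variables $\xi_j=(\varphi'/\varphi)(X_j)$ are independent and symmetric. Suppose $K\ni0$ lies in the ball of radius $\epsilon_1$. The product rule, together with $\chi\le1$ and $|\langle b,\nabla\chi\rangle|\le\epsilon_1/(2d^{1/p})$, gives
$$w_f(K)\le\frac{8d^{1/p}}R\,\mathbb E\max_{b\in K}\langle b,\xi\rangle+\frac{4\epsilon_1}R.\tag{3}$$

*The whole ball.* Let $p'$ be the dual exponent. Then
$$\mathbb E\|\xi\|_{p'}\le Cd^{1-1/p}.\tag{4}$$
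For $p\le2$, this follows from $\|\xi\|_{p'}\le2\|X\|_p^{p-1}$ and Jensen's inequality. For $p\ge2$, it follows from $\mathbb E\xi_1^2\le C$ and $p'\le2$. Equations (3) and (4) prove the second assertion.

*An exponential moment bound.* We claim that some random variable $W\ge0$ satisfies $\mathbb EW\le Cd^{1/\bar p-1/p}$ and
$$\mathbb E\big[e^{\lambda\langle b,\xi\rangle}\mid W\big]\le\exp\big((\lambda\|b\|_pW)^{\bar p}\big)\qquad(\lambda\ge0,\ b\in\mathbb R^d).\tag{5}$$

First let $p\le4$. Splitting according to whether $|x|\ge4|\lambda|$ shows that
$$2|\lambda||x|^{\bar p-1}\le\tfrac12|x|^{\bar p}+8|\lambda|^{\bar p}.$$
Thus $\mathbb Ee^{|\lambda\xi_1|}\le2e^{8|\lambda|^{\bar p}}$. For $|\lambda|\le1$, symmetry also gives $\mathbb Ee^{\lambda\xi_1}\le1+\lambda^2\,\mathbb E\cosh\xi_1$. Together these imply $\mathbb Ee^{\lambda\xi_1}\le e^{C|\lambda|^{\bar p}}$ for all real $\lambda$. Multiply over coordinates and use $\|b\|_{\bar p}\le d^{1/\bar p-1/p}\|b\|_p$. This proves (5) with a constant $W$.

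Now let $p>4$. Here $\xi_1=-8X_1/(1-X_1^2)$ has a finite fourth moment. Take $W=d^{1/4-1/p}\|\xi\|_4$, so that $\mathbb EW\le Cd^{1/2-1/p}$. Given all the $|\xi_j|$, the signs are independent and fair. The conditional exponential moment is therefore at most
$$\exp\Big(\lambda^2\sum_jb_j^2\xi_j^2\Big)\le\exp\big(\lambda^2\|b\|_4^2\|\xi\|_4^2\big),$$
which proves (5).

*The $N$ offsets.* Put $\eta=\Lambda d^{-1/\bar p}$, so that $\epsilon_im_i^{1-1/\bar p}\le\eta$. We may ignore agents with $\epsilon_i=0$. For $i<2^d$, apply Markov's inequality and (5) with $\lambda=m_i^{1/\bar p}/(\epsilon_iW)$. For $t\ge3$, this gives
$$\Pr[\langle b_i,\xi\rangle>t\eta W\mid W]\le e^{-(t-1)m_i}\le(i+1)^{-(t-1)}.$$
Summing over $i$ and integrating over $t\ge3$ gives at most $\sum_{n\ge2}1/(n^2\ln n)<1$. Hence
$$\mathbb E\max_{i<2^d}\langle b_i,\xi\rangle_+\le4\eta\,\mathbb EW\le C\Lambda d^{-1/p}.$$
For $i\ge2^d$ we have $m_i=d$, so $\epsilon_i\le\Lambda/d$. By (4), these indices also contribute at most $C\Lambda d^{-1/p}$. Substitute into (3) and use $\epsilon_1\le\Lambda$. ∎

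### A.3 Proof of Proposition 4.6

The vectors $b_\sigma$ will be the vertices of a random parallelepiped. Each of its $m$ generators removes a fixed fraction of the volume that survived the earlier ones.

**Step 1: one block.** Let $D\subset\mathbb R^k$ have $|D|\le a^k$, and let $u$ be uniform on $[-1,1]^k$. We claim that, for every $\tau>0$,
$$\mathbb E|D\triangle(D-\tau u)|\ge\tfrac1{15}\min\{1,\tau\sqrt k/a\}\,|D|.\tag{6}$$
By Plancherel's theorem,
$$\mathbb E|D\cap(D-tu)|=(2\pi)^{-k}\int|\widehat{\mathbf 1_D}(y)|^2\prod_j\frac{\sin ty_j}{ty_j}\,dy.$$
The measure $(2\pi)^{-k}|\widehat{\mathbf 1_D}|^2dy$ has total mass $|D|$. Since $|\sin x/x|\le e^{-\min\{x^2,1\}/6}$, the product is at most $e^{-1/6}$ outside the Euclidean ball of radius $1/t$.

That ball has volume at most $(2\pi e/k)^{k/2}t^{-k}$, and $|\widehat{\mathbf 1_D}|\le|D|$. If $t\sqrt k\ge2a$, it therefore carries mass at most $(e/8\pi)^{k/2}|D|\le|D|/3$. For such $t$,
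$$\mathbb E|D\cap(D-tu)|\le\big(\tfrac13+\tfrac23e^{-1/6}\big)|D|\le0.9|D|,$$
so $\mathbb E|D\triangle(D-tu)|\ge|D|/5$.

We pass to small shifts by subadditivity, as Kindler and O'Donnell (2012) do for Gaussian rotations. Take $n=\lceil2a/(\tau\sqrt k)\rceil\le3\max\{1,a/(\tau\sqrt k)\}$ and $t=n\tau$. The inequality $|D\triangle(D-n\tau u)|\le n|D\triangle(D-\tau u)|$ proves (6).

**Step 2: a random block.** Fix $B=\lfloor d/k\rfloor\ge1$ disjoint blocks of $k$ coordinates, so that $kB\ge d/2$. Let $J$ contain at least $B/2$ of them. Let $g$ equal $\tau u$ on a uniformly chosen block of $J$, and zero elsewhere.

Suppose $D$ lies in an $\ell_p$ ball of radius $R'$, which we center at the origin. For each $x\in D$, at least half the blocks $l\in J$ satisfy
$$\|x_l\|_p\le R'(4/B)^{1/p}.\tag{7}$$
The unit ball of $\ell_p^k$ has volume $(2\Gamma(1+1/p))^k/\Gamma(1+k/p)\le(2ek^{-1/p})^k$. So the ball in (7) has volume at most $(16eR'd^{-1/p})^k$. This is at most $a^k/4$ for $a=175R'd^{-1/p}$.

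Slice $D$ by fixing all coordinates outside block $l$. A slice of volume above $a^k$ has at most a quarter of its volume in the region (7). On average over $l\in J$, at least half of $D$ lies in that region. Hence, on average, slices of volume at most $a^k$ make up at least a quarter of $D$. Applying (6) to those slices gives
$$\mathbb E|D\triangle(D-g)|\ge\beta|D|,\qquad\beta=\tfrac1{60}\min\{1,\tau\sqrt k/a\}.$$

**Step 3: two different sets.** For $D,D'$ in the ball, the triangle inequality gives
$$|D\triangle D'|+|D\triangle(D'-g)|\ge\max\{|D\triangle(D-g)|,\ |D'\triangle(D'-g)|\}.$$
Let $g'$ equal $g$ or $0$, with probability $1/2$ each. Then $\mathbb E|D\triangle(D'-g')|\ge\beta(|D|+|D'|)/4$. Equivalently,
$$\mathbb E|D\cap(D'-g')|\le(1-\beta/4)\,\frac{|D|+|D'|}2.\tag{8}$$

**Step 4: iteration.** Choose $k=1$ for $p\le2$, and $k=\lfloor d/(2m-1)\rfloor$ for $p>2$. In both cases $B\ge2m-1$. Set $\tau=\epsilon(mk)^{-1/p}$.

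Draw $g'_1,\dots,g'_m$ as in Step 3, each time taking $J$ to be the blocks not yet chosen. At least $B/2$ blocks are available for each draw. Put $b_\sigma=\sum_l\sigma_lg'_l$. The supports are disjoint, so $\|b_\sigma\|_p\le\epsilon$.

Replace each pair $D_{0\sigma'},D_{1\sigma'}$ by $D_{0\sigma'}\cap(D_{1\sigma'}-g'_1)$. These $2^{m-1}$ sets still lie in the ball. Condition on the first draw and repeat with $g'_2$, and so on. The last set is $\bigcap_\sigma(D_\sigma-b_\sigma)$. By (8), its expected volume is at most $(1-\beta/4)^m$ times the initial average.

Finally,
$$\frac{m\tau\sqrt k}a=\frac{\epsilon}{175R'}\,m^{1-1/p}k^{1/2-1/p}d^{1/p}\ge\frac{\kappa_m\epsilon}{350R'},$$
where we used $k\ge d/(4m)$ when $p>2$. Therefore
$$(1-\beta/4)^m\le e^{-m\beta/4}\le1-c_0\min\{1,\kappa_m\epsilon/R'\}.\qquad∎$$

### A.4 Proof of Theorem 4.7

**(1) Reduction.** The key at step $t$ contains a fresh Poisson process, defining the map $Q_t$ of Proposition 4.4, and a fresh coin for $\pi$. Almost surely, $Q_t$ is defined at every point. Agent $i$ feeds $\Pi(Q_t(\tilde s^i_t))$ and the coin to its own copy of $\pi$. It plays its component of the resulting joint action.

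Consider a reference run with the same initial state, keys and transition randomness, in which $\pi$ receives $\Pi(Q_t(s_t))$. This is a run of $\mathcal M_f$. The two runs agree before the first step $T$ at which $Q_t(\tilde s_t^i)\ne Q_t(s_t)$ for some $i$.

The map $Q_t$ is independent of the current state and perturbations. By Propositions 4.4 and 4.5, $\Pr[T\le t]\le tq$ with $q=C\Lambda/R$. The returns thus differ by at most
$$(1-\gamma)\sum_{t\ge1}\gamma^{t-1}tq=Hq.\tag{9}$$
The last assertion follows from (2).

**(3) Upper bound.** Let $T'$ be the first step of the reference run at which the agreement event in (1) fails for the whole ball of radius $\epsilon_1$ around $s_t$. Then $\Pr[T'\le t]\le tCd\epsilon_1/R$, and $T'$ does not depend on the attack.

Fix the entire key sequence $\omega$. The team's policy is now deterministic, and hence independent. Even against adversaries who know $\omega$, its return is at least the reference return given $\omega$, minus $\mathbb E[\gamma^{T'-1}\mid\omega]$. As in (9), this bound averages to at least $v_f^\pi-CHd\epsilon_1/R$. Some $\omega$ does at least as well as the average.

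**The landmark game.** We may assume $R\ge\epsilon_1$. Otherwise use the game built for radius $\epsilon_1$, noting that $v_{\rm one}$ is nonincreasing and $\Lambda\ge\epsilon_1$.

Let $S=\mathbb R^d$ and $\Omega=[0,L]^d$, with $L$ large. Every agent's action set is a finite set $A_0\subset\mathbb R^d$ that comes within $R$ of every point of the $R$-neighborhood of $\Omega$. The initial state is uniform on $\Omega$.

A step *succeeds* if $s_t\in\Omega$ and all agents name the same $a$ with $\|a-s_t\|_p\le2R$. Success gives reward $1$ and a fresh uniform state in $\Omega$. Any other step gives reward $0$ and moves the state to a fixed point outside $\Omega$. A single controller always succeeds by naming a landmark within $R$ of its observation. Hence $v_{\rm one}(R)=1$.

Take the offsets of Proposition 4.6 for some $m$ and $0<\epsilon\le\epsilon_1$, and an independent uniform $s\in\Omega$. For arbitrary maps $F_\sigma:\mathbb R^d\to A_0$, put
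$$D_{\sigma,a}=\{y\in[-\epsilon,L+\epsilon]^d:F_\sigma(y)=a,\ \|y-a\|_p\le3R\}.$$
For each $\sigma$ we have $\sum_a|D_{\sigma,a}|\le(L+2\epsilon)^d$. So the probability that all the $F_\sigma(s+b_\sigma)$ equal one landmark within $2R$ of $s$ is at most
$$L^{-d}\sum_a\mathbb E\Big|\bigcap_\sigma(D_{\sigma,a}-b_\sigma)\Big|\le\Big(1+\frac{2\epsilon}L\Big)^d\Big(1-c_0\min\Big\{1,\frac{\kappa_m\epsilon}{3R}\Big\}\Big)\le1-q_0,\tag{10}$$
where $q_0=(c_0/6)\min\{1,\kappa_m\epsilon/R\}$ and $L$ is large enough.

If each step fails with conditional probability at least $q$, the return is at most
$$(1-\gamma)\sum_{t\ge1}\gamma^{t-1}(1-q)^t=1-\frac q{1-\gamma+\gamma q}\le1-\tfrac12\min\{1,Hq\}.\tag{11}$$

**(2) Optimality.** Let $i$ attain the maximum defining $\Lambda$. Take $\epsilon=\epsilon_i$ and
$$m=\min\{\lceil d/2\rceil,\ \max\{1,\lfloor\log_2i\rfloor\}\}.$$
Then $m\ge m_i/2$, so $\kappa_m\epsilon\ge\Lambda/2$.

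If $i\ge2$, assign the $2^m\le i$ offsets to the first $2^m$ agents. If $i=1$, assign $b_1$ to agent 1 and $b_0=0$ to agent 2. Leave the other agents unperturbed, and draw fresh offsets at each step.

Condition on the past and on all the agents' randomness. Each action is then a deterministic function of that agent's current observation. If all earlier steps succeeded, the state and offsets are fresh. Apply (10), and then (11) with $q=q_0$.

**(3) Lower bound.** Condition on the past. Agents 1 and 2 draw independently from kernels $\alpha$ and $\alpha'$ that the adversaries know. Let $F(y)$ be a most likely action of $\alpha(\cdot\mid y)$, and show agent 2 the true state $s$.

Suppose that showing $y$ to agent 1 gives success probability above $1/2$. Then some landmark $a$ within $2R$ of $s$ has $\alpha'(a\mid s)>1/2$. This $a$ is unique and does not depend on $y$. Write $x=\alpha(a\mid y)$ and $x'=\alpha'(a\mid s)$. The success probability is at most
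$$xx'+(1-x)(1-x')=\tfrac12+2(x-\tfrac12)(x'-\tfrac12).$$
Hence $x>1/2$, and so $F(y)=a$.

Apply (10) with $m=\lceil d/2\rceil$, $\epsilon=\epsilon_1$, and every $F_\sigma=F$. With probability at least $q_0$, some observation $s+b_\sigma$ gives success probability at most $1/2$. The first adversary shows that observation. Since $\kappa_m\ge d/2$, equation (11) with $q=q_0/2$ completes the proof. ∎

**Proof of Remark 4.10.** This is the usual connectivity obstruction to rounding without shared randomness. Take $L>4R$. Suppose the first step succeeds with probability above $1/2$ from every $s\in\Omega$, under every attack. By the preceding argument, $F$ is constant on the $\epsilon_1$-ball around each $s$, with a value within $2R$ of $s$. Since $\Omega$ is connected, $F$ is constant on $\Omega$, which contradicts $L>4R$. So from some initial state the first step fails with probability at least $1/2$, and the return is at most $1/2$. ∎

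### A.5 Proof of Theorem 4.11

*Upper bound.* At each step, let the key select an optimal random tuple $(F^i)$, extended by $F^i(\dagger)=\dagger$. Each agent feeds $F^i(\tilde s^i_t)$ to its copy of a single-controller policy, using shared coins. With probability at least $(1-q)^t$, the first $t$ estimates are common and within $R$ of the true states.

A single adversary can reproduce these estimates by simulating the keys and the team's adversaries. It samples the controller's past coins conditionally on the observed actions, and reports truthfully from the first failure onward. This is an admissible attack of radius $R$. Coupling the runs bounds the loss by
$$(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\big(1-(1-q)^t\big)=\frac{q}{1-\gamma+\gamma q}.$$

*Lower bound.* By the finite minimax theorem, some distribution on admissible tuples $(s,\tilde s^1,\dots,\tilde s^N)$ makes every deterministic tuple of maps fail with probability at least $q$. Use the landmark game with action set $X$, success radius $R$ and failure state $\dagger$. Draw fresh states from the marginal of this distribution, and attacks from its conditional law. A single controller obtains $1$ by naming its observation. The equality in (11) bounds the team's return.

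*Bound on $q$.* Mendel and Naor (2007, Lemma 3.1) give a random partition of $X$ into parts of diameter at most $R$ with the following property. For $0<t\le R/8$, each ball $B(s,t)$ lies in one part with probability at least $(|B(s,R/8)|/|B(s,R)|)^{16t/R}$.

Map each point to a representative of its part. For $\epsilon_1\le R/8$, this gives $q\le1-|X|^{-16\epsilon_1/R}\le16\epsilon_1\ln|X|/R$. For larger $\epsilon_1$, the bound exceeds $1$ unless $|X|=1$, in which case $q=0$. ∎

## Appendix B: Algorithm

**Proof of Theorem 5.1.** Put $\bar\pi(a\mid x)=\int\pi(a\mid\Pi(y))f(y-x)\,dy$. Playing $\bar\pi$ at the true state gives return $v_f^\pi$.

Fix a step and write $x_0=s_t$ and $x_i=\tilde s_t^i$. Propositions 4.4 and 4.5 give some $w\le C\Lambda/R$ with
$$\sum_a\min_{0\le i\le N}\bar\pi(a\mid x_i)\ge1-w,\qquad\sum_a\max_{0\le i\le N}\bar\pi(a\mid x_i)\le e^w.$$

By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ every agent estimates every entry of $\bar\pi(\cdot\mid x_i)$ to within $\zeta/|A|$. The estimates are independent of the current key. On this event, (1) shows that all agents select the correlated sample of $\bar\pi(\cdot\mid s_t)$ with probability at least
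$$\frac{(1-w-\zeta)_+}{e^w+\zeta}\ge1-2w-2\zeta.$$
The coupling used for (9), with $q=2w+3\zeta$, proves the theorem. ∎
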